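# Low Rank yet Forgeable: Attention Weights at Half the Value Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention weights are often read as explanations, although many stochastic matrices give the same head output. Bhardwaj et al. (2021) observed that an alternative counts only if its logits have rank at most the key size $d_k$. We show how little this constraint protects on long inputs once $d_k$ exceeds half the value size $d_v$. We study one unmasked head on one input, with the values fixed and the queries and keys free.

First, let $d_v\ge4$ and draw the values independently from any distribution that gives no mass to hyperplanes. Fix a compact region in the interior of the convex hull of its support. On long enough sequences, key size $\lfloor d_v/2\rfloor+1$ exactly reproduces every output with rows in that region, and no smaller key size does. For Gaussian values, the head can at the same time put almost all the attention of almost all rows on any prescribed permutation of the tokens.

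Second, take Gaussian values, large $d_v$, and a length between $C_\epsilon d_v$ and $e^{d_v}$. With high probability, every stochastic matrix whose rows share mass $\epsilon$ with the uniform distribution is entrywise within $64/(\epsilon d_v)$ of an attention matrix with exactly the same output and key size at most $(\frac12+\epsilon)d_v$. The factor $\frac12$ and the order of the error in $d_v$ are optimal.

## 1 Introduction

A Transformer head (Vaswani et al., 2017) returns, for each token, a weighted average of value vectors. It is tempting to treat the heavily weighted tokens as the reason for the output. Experiments have repeatedly found very different weights that lead to nearly the same predictions (Jain and Wallace, 2019; Wiegreffe and Pinter, 2019; Pruthi et al., 2020).

Brunner et al. (2020) gave a structural reason. On long inputs the value matrix has a left null space, so a whole polytope of stochastic matrices shares one output. Bhardwaj et al. (2021) pointed out that this argument covers only one of the two phases of a head:

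- **Phase 1** builds the weights from queries and keys, so the logits have rank at most $d_k$.
- **Phase 2** averages the values with these weights.

Every alternative that they sampled from the polytope violated the rank bound of Phase 1. They postulated that alternatives satisfying it are hard to construct, and proposed lowering $d_k$ to make attention more identifiable.

In this work we ask which explanations the rank bound can exclude. To *forge* an explanation is to find queries and keys that display it while leaving the output exactly unchanged. This requires much more than finding some second attention matrix, since both the pattern and the output are prescribed.

Earlier constructions control one of the two. Key size equal to the sequence length realizes any positive stochastic matrix (Bhojanapalli et al., 2020). Much smaller keys approximate sparse patterns (Likhosherstov et al., 2021; Sanford et al., 2023), but the output is then approximate too. In the other direction, using the values as keys reaches every output in the interior of their convex hull with $d_k=d_v$. This is the mean parametrization of an exponential family (Wainwright and Jordan, 2008), and it leaves no choice of pattern. Raikova (2026) realizes positive tables with scalar keys by giving each value many keys, whereas self-attention has only as many keys as queries. Naim and Asher (2024) project the weights onto a component that the output determines, without imposing the rank bound.

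Our contributions are as follows:

- For $d_v\ge 4$ and long sequences of independent values with no mass on hyperplanes, key size $\lfloor d_v/2\rfloor+1$ reproduces all outputs in a compact interior region. Along any permutation, it also approximates in most rows any weights that Phase 2 permits with a margin (§3.1).
- For Gaussian values and large $d_v$, length linear in $d_v$ is enough at key size $(\frac12+\epsilon)d_v$. Every alternative that overlaps the uniform distribution by $\epsilon$ is matched in all entries to order $1/d_v$, with the same output (§3.2).
- Lower bounds show that the key size and the order of the error are optimal, and that some margin is necessary (§4).

## 2 Background

### 2.1 Attention Head

We abbreviate the sequence length, value size and key size by $n=d_s$, $d=d_v$ and $k=d_k$. The value matrix $V\in\mathbb R^{n\times d}$ has rows $v_j$. Phase 1 produces the matrices

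$$\mathcal A_k=\{\operatorname{softmax}(QK^T):Q,K\in\mathbb R^{n\times k}\},$$

where softmax acts on rows and the usual scale factor is absorbed in $Q$. We write $q_i$ and $\kappa_j$ for the rows of $Q$ and $K$. Note that $\mathcal A_k\subseteq\mathcal A_{k+1}$.

The output is $H=AV$, with rows $h_i$. Preserving it also preserves the projected output $AVD$, for any output matrix $D$.

Values are in *general position* if every $d+1$ of them are affinely independent. We use $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. The total mass of a nonnegative vector $x$ is $|x|$.

### 2.2 Identifiability

An alternative to attention weights $A^0$ in the sense of Brunner et al. is a matrix $B$ with

$$B\ge0,\qquad BV=A^0V,\qquad B\mathbf 1=\mathbf 1.$$

These are constraints P1–P3 of Bhardwaj et al. Their constraint P4 adds that $B\in\mathcal A_k$.

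Both of our constructions start from an ideal head in which some logits are $-\infty$. The following standard fact lets us make the logits finite with no error in the output.

**Lemma 2.1.** *Let $F$ be continuously differentiable on a closed ball $U$ around $\theta_0$, with surjective derivative at $\theta_0$. Every continuous map $G$ on $U$ that is uniformly close enough to $F$ takes the value $y_0=F(\theta_0)$.*

*Proof.* The map $F$ has a continuous right inverse $\sigma$ from a closed ball of some radius $\delta$ around $y_0$ into $U$. If $\|G-F\|\le\delta$ on $U$, then $y\mapsto y_0+y-G(\sigma(y))$ maps this ball into itself. Brouwer's theorem gives a fixed point, at which $G(\sigma(y))=y_0$. ∎

## 3 Forgeability of Attention

### 3.1 Forging with $d_k=\lfloor d_v/2\rfloor+1$

Let $\nu$ be a probability distribution on $\mathbb R^d$ that gives mass zero to every affine hyperplane. Any distribution with a density qualifies, as does the uniform distribution on a sphere. Let $\Omega$ be the interior of the convex hull of its support.

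**Theorem 3.1.** *Let $d\ge4$ and $k=\lfloor d/2\rfloor+1$. Fix a compact set $\Gamma\subset\Omega$ and $\eta\in(0,1)$, and draw $v_1,v_2,\dots$ independently from $\nu$. Almost surely, the following holds for all large $n$.*

*Take any $h_1,\dots,h_n\in\Gamma$, any permutation $\pi$, and any $w_1,\dots,w_n\in[0,1-\eta]$ such that*

$$\frac{h_i-w_iv_{\pi(i)}}{1-w_i}\in\Gamma\quad\text{for all }i.\tag{1}$$

*Then some $A\in\mathcal A_k$ satisfies $AV=H$ exactly and, in all but at most $\eta n$ rows $i$,*

$$|A_{i,\pi(i)}-w_i|<\eta,\qquad A_{ij}<\eta\quad\text{for }j\ne\pi(i).$$

The choice $w_i=0$ always satisfies (1), so every output in $\Gamma^n$ is reproduced. In general, P1–P3 already force the left side of (1) into the closure of $\Omega$. Thus (1) is the necessary condition from Phase 2, with a margin.

**Corollary 3.2.** *Suppose also that $\Omega=\mathbb R^d$, as for Gaussian values, and fix $R>0$. Almost surely, for all large $n$, every $H$ with $\|h_i\|\le R$ and every permutation $\pi$ admit an $A\in\mathcal A_k$ with $AV=H$ and $A_{i,\pi(i)}>1-\eta$ in at least $(1-\eta)n$ rows.*

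*Proof.* Choose $R'$ with $\nu(\|v\|>R')<\eta/2$. Put $w_i=1-\eta/2$ if $\|v_{\pi(i)}\|\le R'$, and $w_i=0$ otherwise. Apply the theorem with $\eta/2$ and the ball $\Gamma$ of radius $2(R+R')/\eta$. By the strong law, eventually fewer than $\eta n/2$ of the $w_i$ are zero. ∎

To prove the theorem we cut the sequence into small *cells*. The queries and keys of a cell can move its outputs in every direction, but only locally. A few further tokens, the *anchors*, bring the outputs to the right place. Arbitrarily many cells can then share the same anchors with no increase in key size.

A cell has $m$ tokens $1,\dots,m$ and $m+1$ rows $0,\dots,m$, where

$$m=k+1+(d+3)(d-k).$$

Since $d\ge4$, we have $k\ge3$ and $1\le d-k\le k-1$. Hence

$$m+1=(d+2)(d-k+1)\le(d+2)k.\tag{2}$$

#### Local control of a cell

**Lemma 3.3.** *Let $v_1,\dots,v_m$ be in general position and let $h_0,\dots,h_m\in\mathbb R^d$. The map $\Phi=(\Phi_0,\dots,\Phi_m)$ given by*

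$$\Phi_i(Q,K)=\sum_{j=1}^m e^{q_i\cdot\kappa_j}(v_j-h_i)$$

*has surjective derivative on a dense set of $(Q,K)\in\mathbb R^{(m+1)\times k}\times\mathbb R^{m\times k}$.*

*Proof.* Split the tokens into a pool of size $k+1$ and $d+3$ blocks of size $d-k$. Two blocks together are affinely independent, so their affine hulls are disjoint. Each $h_i$ therefore lies in the hull of at most one block. By (2), we can assign the rows one at a time to blocks whose hulls avoid their targets, with at most $k$ rows per block.

For $j$ in the block of row $i$, the vectors $v_j-h_i$ are linearly independent. That block and the pool contain $d+1$ affinely independent values. So $k$ pool tokens complete these vectors to a basis $(v_j-h_i)_{j\in J_i}$ of $\mathbb R^d$.

With $W_{ij}=e^{q_i\cdot\kappa_j}$, the derivative is

$$(\dot Q,\dot K)\mapsto\Big(\sum_jW_{ij}\,(\dot q_i\cdot\kappa_j+q_i\cdot\dot\kappa_j)(v_j-h_i)\Big)_i.\tag{3}$$

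First regard the $W_{ij}$ as independent variables. Set $W_{ij}=\mathbf 1[j\in J_i]$, and choose $Q$ and $K$ so that any $k$ rows of either are independent. We can then prescribe all coefficients $\dot q_i\cdot\kappa_j+q_i\cdot\dot\kappa_j$ with $j\in J_i$. To do so, put $\dot\kappa_j=0$ on the pool and use $\dot q_i$ to set the $k$ pool coefficients of row $i$. For each block token $j$, use $\dot\kappa_j$ to set its coefficients in the at most $k$ rows assigned to its block.

So (3) is surjective at this point, and one of its maximal minors is a nonzero polynomial $\sum_\alpha p_\alpha(Q,K)W^\alpha$. Substituting the true $W$ gives the analytic function

$$\sum_\alpha p_\alpha(Q,K)\exp\langle\alpha,QK^T\rangle.$$

Choose $(Q,K)$ where no nonzero $p_\alpha$ vanishes and the exponents are distinct. This is possible because the exponents are distinct polynomials. Along $(tQ,K)$ with $t\to\infty$, the term with the largest exponent dominates. The function is therefore not identically zero, so it is nonzero on a dense set. ∎

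#### Anchors

An anchor has a value $u\in\operatorname{supp}\nu$ and a key $(c,0,\dots,0)$. A query with first coordinate $\beta$ gives it the logit $c\beta$.

**Lemma 3.4.** *Let $\beta_0,\dots,\beta_m$ be distinct and positive, and let all $g_i,h_i$ lie in $\Omega$. For $c\in\mathbb R$ and $u\in\operatorname{supp}\nu$, put*

$$\psi_g(c,u)=\big(e^{c\beta_i}(u-g_i),\ c\,e^{c\beta_i}(u-h_i)\big)_{i=0}^m\in\mathbb R^{2(m+1)d}.$$

*Then (a) the vectors $\partial_c\psi_g(c,u)$ span the whole space, and (b) every vector is a finite sum of vectors $\psi_g(c,u)$, with repetitions allowed.*

*Proof.* We first show that every nonzero linear functional is positive on some $\psi_g(c,u)$. Its value has the form

$$\sum_ie^{c\beta_i}\big(\lambda_i\cdot(u-g_i)+c\,\mu_i\cdot(u-h_i)\big).$$

Among the indices with $(\lambda_i,\mu_i)\ne0$, take the one with the smallest $\beta_i$. If $\mu_i\ne0$, choose $u$ with $\mu_i\cdot(u-h_i)<0$. Otherwise choose $u$ with $\lambda_i\cdot(u-g_i)>0$. Such a $u$ exists because $g_i,h_i\in\Omega$. As $c\to-\infty$, this term is positive and dominates.

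(a) A functional that annihilates all the derivatives is constant along each curve $c\mapsto\psi_g(c,u)$. The curves tend to $0$ as $c\to-\infty$, so the functional vanishes on them. It must therefore be zero.

(b) By the first paragraph, the convex cone generated by the $\psi_g(c,u)$ is the whole space. Finitely many of them already generate it. Rounding their coefficients down shows that every vector is within a fixed distance $R$ of a finite sum.

By (a) and the inverse function theorem, the finite sums contain a ball with some center $x$ and radius $\rho$. They are closed under addition, so they contain the ball with center $tx$ and radius $t\rho$ for each positive integer $t$. Take $t\rho>R$. Given $y$, choose a finite sum $z$ within $R$ of $y-tx$. Then $y-z$ lies in this ball, so $y$ is a finite sum. ∎

A *type* consists of values $v_1,\dots,v_m$ in general position, targets $h_0,\dots,h_m\in\Omega$, and weights $w_1,\dots,w_m\in[0,1)$ such that

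$$g_i:=\frac{h_i-w_iv_i}{1-w_i}\in\Omega\qquad(1\le i\le m).$$

We put $g_0=h_0$. A cell is *oriented* if its queries have positive first coordinates and its keys have negative last coordinates.

**Lemma 3.5.** *Every type has a finite list of anchors and an oriented cell such that softmax over the cell's tokens and the anchors satisfies:*

1. *Row $i$ has output $h_i$, for $0\le i\le m$.*
2. *The derivative of these outputs in the cell's queries and keys is surjective.*
3. *Each row $i\ge1$ gives token $i$ a weight at distance less than $\eta$ from $w_i$, and all its other weights are less than $\eta$.*

*With the same anchor keys, such a cell exists for all sufficiently nearby types and anchor values.*

*Proof.* Fix distinct $\beta_i>0$. By Lemma 3.4(a) with $g=h$, choose anchors $(c_a,u_a)$ for which $\sum_a\psi_h(c_a,u_a)$ has surjective derivative in $(c_a)$. By Lemma 3.4(b), extend the list so that $\sum_a\psi_g(c_a,u_a)=0$. Repeat the whole list until each anchor contributes at most an $\eta/2$ share of each sum $Z_i=\sum_ae^{c_a\beta_i}$. The surjectivity and the vanishing sum both persist.

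Put $y_i=Z_iw_i/(1-w_i)$ and $\phi_i=y_i(v_i-h_i)$ for $i\ge1$, and $\phi_0=0$. The definition of $g_i$ gives $Z_i(g_i-h_i)+\phi_i=0$. Hence, for every $i$,

$$\sum_ae^{c_a\beta_i}(u_a-h_i)+\phi_i=0,\qquad\sum_ac_ae^{c_a\beta_i}(u_a-h_i)=0.\tag{4}$$

By the implicit function theorem, any small change of $(\beta,\phi)$ can be compensated by a small change of $(c_a)$ that restores (4).

Now take the oriented cell

$$q_i=\beta_i(1,i,0,\dots,0,i^2),\qquad\kappa_j=(b_j/\beta_j-Mj^2,\ 2Mj,\ 0,\dots,0,\ -M).$$

Its logits are $\beta_i\big(b_j/\beta_j-M(i-j)^2\big)$. With $e^{b_j}$ close to $y_j$ and $M$ large, the numbers $e^{q_i\cdot\kappa_j}$ are arbitrarily close to $y_j\mathbf 1[i=j]$.

Perturb the cell slightly into the dense set of Lemma 3.3. Its first query coordinates $\beta'$ and its vector $\Phi$ are as close to $(\beta,\phi)$ as we wish. Adjust $(c_a)$ so that (4) holds with $(\beta',\Phi)$.

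The first equation of (4) is property 1. The second says that the anchor sum in the first has zero derivative in $q_i$. The derivative of output $i$ is therefore $D\Phi_i$ divided by the softmax denominator, which gives property 2. Property 3 follows from $y_i/(y_i+Z_i)=w_i$ and the bound on the anchor shares.

The last assertion follows from property 2 and the implicit function theorem, since orientation and properties 2 and 3 are open conditions. ∎

#### Joining the cells

A *family* is a set of anchors together with any number of oriented cells. Given finitely many families, let $\theta$ collect the queries and keys of all cells. The *ideal matrix* $A^\infty(\theta)$ lets each row attend only to its own cell and to its own family's anchors.

**Lemma 3.6.** *On any compact set of oriented parameters, $A^\infty(\theta)$ is a uniform limit of unmasked attention matrices of key size $k$ that depend continuously on $\theta$.*

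*Proof.* We first separate the cells of one family. Write $q=(q^{(1)},\dots,q^{(k)})$. Let $U_t$ be the linear map that changes two coordinates by

$$q^{(2)}\mapsto q^{(2)}+tq^{(1)},\qquad q^{(k)}\mapsto q^{(k)}+2tq^{(2)}+t^2q^{(1)}$$

and fixes the rest. This uses $k\ge3$. One checks that $U_sU_t=U_{s+t}$.

In cell number $l$, replace each query $q$ by $U_{lt}q$ and each key $\kappa$ by $U_{-lt}^T\kappa$. Logits within a cell are unchanged. So are logits to anchors, which depend only on $q^{(1)}$. The logit from cell $l$ to a different cell $l'$ becomes

$$\kappa\cdot U_{(l-l')t}q=(l-l')^2t^2q^{(1)}\kappa^{(k)}+O(t).$$

By orientation this tends uniformly to $-\infty$. Fix $t$ large.

Next we separate the families. In family number $f$, apply the invertible map $q^{(2)}\mapsto fq^{(1)}+\delta q^{(2)}$ to the queries, and its inverse transpose to all keys, including those of anchors. Logits within the family are unchanged. Then add $M(-f^2,2f,0,\dots,0)$ to each of its keys. A logit from family $f$ to family $f'$ gains

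$$M\Big(q^{(1)}\big(f^2-(f-f')^2\big)+2\delta f'q^{(2)}\Big),$$

where $q$ is the query before this last change of coordinates. The gain is the same for all keys of family $f'$. For small $\delta>0$ it is largest at $f'=f$, by at least a fixed positive multiple of $M$. Letting $M\to\infty$ removes the attention to other families uniformly. ∎

*Proof of Theorem 3.1.* Put $\eta'=\frac12\min(\eta,\frac1{m+1})$. The $m$-tuples in general position form an open set of full $\nu^m$-measure. Choose a compact subset $\mathcal V$ of measure greater than $1-\eta'$.

The types with values in $\mathcal V$, with $h_i,g_i\in\Gamma$ and with $w_i\le1-\eta$ form a compact set. Cover it by finitely many of the neighborhoods in Lemma 3.5. These use finitely many anchors in all, each with a value in the support of $\nu$. Almost surely, some initial segment of the sequence contains distinct tokens whose values are close enough to serve as all these anchors.

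Cut the rest of the sequence into consecutive groups of $m$ tokens, and call a group *good* if its values lie in $\mathcal V$. By the strong law, for all large $n$ at most $2\eta'n$ tokens lie outside good groups. There are then at least $(1-2\eta')n/m\ge2\eta'n$ good groups. None of this depends on $H$, $\pi$ or $w$.

Given these data, each good group becomes a cell, whose rows $1,\dots,m$ are the rows $\pi^{-1}(j)$ of its tokens $j$. At most $2\eta'n$ rows remain, and we place them in the row-0 slots of different cells. Fill the unused slots with dummy rows whose targets lie in $\Gamma$.

Assign each cell to a neighborhood containing its type. The cells assigned to one neighborhood form a family with its anchors. The unused tokens form one more family, with zero keys and no rows.

By Lemma 3.5, the ideal matrix has the required outputs at some parameter $\theta_0$. The derivative of its outputs is block diagonal and surjective. Choose a ball around $\theta_0$ on which orientation and property 3 hold with a uniform margin. Lemmas 3.6 and 2.1 give an unmasked head of key size $k$ with exactly these outputs and with property 3. Delete the dummy rows. Property 3 is the claimed bound for all rows except the at most $\eta n$ in row-0 slots. ∎

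### 3.2 Forging when $d_s$ Is Linear in $d_v$

The compactness argument above gives no useful bound on $n$. For Gaussian values, a different construction needs only linear length and controls every row. Say that a stochastic matrix $B$ has *overlap* $\epsilon$ if

$$\sum_j\min(B_{ij},1/n)\ge\epsilon\quad\text{for every }i.$$

The remaining mass $1-\epsilon$ is unrestricted and may sit on a single token. Put $\Lambda=\sqrt{2\log(n/d)}$.

**Theorem 3.7.** *For each $\epsilon\in(0,\frac12]$ there is a constant $C$ with the following property. Let $d\ge C$, $Cd\le n\le e^d$ and $k=\lfloor(\frac12+\epsilon)d\rfloor$, and let $V$ have independent standard Gaussian entries. With probability at least $1-e^{-d/2}$, both statements below hold.*

*(a) For every stochastic $B$ with overlap $\epsilon$, some $A\in\mathcal A_k$ satisfies*

$$AV=BV,\qquad\|A-B\|_\infty<\frac{64}{\epsilon d}.$$

*(b) Let $H$ have rows of norm at most $\Lambda/2$. Let $S_1,\dots,S_n$ be any sets of $r$ tokens, where $1\le r\le(\epsilon/128)^2d$. Then some $A\in\mathcal A_k$ satisfies $AV=H$, and in every row $i$ its $r$ largest weights are exactly those on $S_i$.*

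#### 3.2.1 Constructing the Logits

The next lemma holds for any values in general position. It sets about $2p$ weights in each row using about $p$ key dimensions. The query sets half of these weights and the keys set the other half.

**Lemma 3.8.** *Let $V$ be in general position. Take disjoint sets of tokens: a pool $G_0$ of size $p$, and blocks $G_1,G_2,\dots$. Assign each row $i$ to a block $\sigma(i)\ge1$, with at most $p$ rows per block. Let $X$ be a stochastic matrix whose row $i$ has support*

$$J_i=G_0\cup G_{\sigma(i)}\cup T_i,\qquad |T_i|\le r,\quad|J_i|\ge d+3.$$

*Then there are matrices $A\in\mathcal A_{p+6r+3}$, arbitrarily close to $X$, with $AV=XV$.*

*Proof.* We may take $T_i$ disjoint from $G_0\cup G_{\sigma(i)}$. We first arrange that the vectors $(\log X_{ij})_{j\in G_0}$ of the rows assigned to each block are linearly independent.

Consider the vectors $z$ supported on $J_i$ with $zV=0$ and $z\mathbf 1=0$. Any two of their coordinates can be prescribed, since the remaining values span $\mathbb R^d$ affinely. For a generic such $z$, the ratios $z_j/X_{ij}$ with $j\in G_0$ are therefore nonzero and distinct.

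The functions $t\mapsto\log(X_{ij}+tz_j)$, $j\in G_0$, are then linearly independent on every small interval around $0$, because their derivatives have distinct poles. So an arbitrarily small step along $z$ moves the vector of logarithms off any given proper subspace and preserves the output. Do this one row at a time.

Let $\theta=(\theta_{ij})_{j\in J_i}$ range over a small ball around $(\log X_{ij})$. Put $q_i=(\theta_{ij})_{j\in G_0}\in\mathbb R^p$ and give the pool the standard basis vectors as keys. For a block token $j$, let $\kappa_j$ be the least-norm solution of $q_i\cdot\kappa_j=\theta_{ij}$ over the rows assigned to its block. By independence, it exists and is continuous in $\theta$. All other keys are zero.

Label token $j$ by $\ell_j=g$ if $j\in G_g$, and by $\ell_j=-1$ if it lies in none of these sets. Define

$$L_{ij}=q_i\cdot\kappa_j+\ell_j^2\big(\ell_j-\sigma(i)\big)^2\Big(f_i(j)-M\prod_{t\in T_i}(j-t)^2\Big).$$

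Here $f_i$ is the polynomial of degree less than $|T_i|$ that makes $L_{ij}=\theta_{ij}$ on $T_i$. The squared product is the usual selector for faces of a cyclic polytope, used for attention by Sanford et al. (2023).

As a function of $j$, the second term lies in the span of the functions $\ell_j^aj^b$ with $2\le a\le4$ and $0\le b\le2r$. Hence $\operatorname{rank}L\le p+6r+3$.

We have $L_{ij}=\theta_{ij}$ on $J_i$, and elsewhere $L_{ij}\to-\infty$ uniformly as $M\to\infty$. The limiting output has surjective derivative in $\theta$, since each row has positive weights on values that span $\mathbb R^d$ affinely. Apply Lemma 2.1 on an arbitrarily small ball. ∎

#### 3.2.2 Constructing the Weights

It remains to produce each output from weights of this shape. Put

$$p=\lceil(1+\epsilon)d/2\rceil,\qquad N=p+\lceil d/2\rceil,\qquad s=\lfloor\epsilon d/30\rfloor,\qquad\gamma=\epsilon/16.$$

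Throughout, $C$ is large enough in terms of $\epsilon$. Fix a pool of $p$ tokens and as many disjoint blocks of size $\lceil d/2\rceil$ as fit. At $p$ rows each, the blocks can take at least $(1+\epsilon/2)(n-2d)\ge n$ rows. Fix such an assignment.

Appendix A shows that, with probability at least $1-e^{-d/2}$, the values are in general position and satisfy the following. Here $J$ ranges over the unions of the pool with one block, $V_J$ is the corresponding submatrix, and $c_\epsilon>0$ depends only on $\epsilon$.

- **(G1)** $\|V\|\le4\sqrt n$ and $\|V_J\|\le4\sqrt N$.
- **(G2)** Every set $S$ of $r\le d$ tokens has $\|\sum_{j\in S}v_j\|\le r\Lambda+5\sqrt{rd}$. In particular, $\|v_j\|\le7\sqrt d$.
- **(G3)** For every unit vector $u$, at least $d$ tokens have $u\cdot v_j\ge(1-\gamma)\Lambda$.
- **(G4)** Every $y\in\mathbb R^d$ equals $zV_J$ for some $z$ with $z\mathbf 1=0$ and $\|z\|_\infty\le\|y\|/(c_\epsilon N)$.

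**Lemma 3.9.** *Assume (G1)–(G4). Let $E$ be a nonnegative row vector with at most $s$ nonzero entries, and suppose that*

$$\|h-EV\|\le(1-|E|-\epsilon/2)\Lambda.\tag{5}$$

*For each $J$ there is a probability vector $x$ with $xV=h$ and $0\le x-E<2/s$ entrywise, whose support consists of $J$ and at most $2s$ other tokens.*

*Proof.* Put $\mu=1-|E|$, which is at least $\epsilon/2$ by (5). Let $\tau=\lfloor(\mu-\epsilon/8)s\rfloor$ and $\alpha=\mu-\tau/s\in[\epsilon/8,1]$. We spread mass $\alpha$ evenly on $J$, whose mean value $\bar v_J$ has norm at most $4$ by (G1). The residual $y_0=h-EV-\alpha\bar v_J$ satisfies $\|y_0\|\le(\mu-3\epsilon/8)\Lambda$ once $\Lambda\ge32/\epsilon$.

We shrink the residual greedily, as in herding (Welling, 2009). At each step $t<\tau$, use (G3) to pick a token $j$ not picked before with $y_t\cdot v_j\ge(1-\gamma)\Lambda\|y_t\|$. Put $y_{t+1}=y_t-v_j/s$. Then

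$$\|y_{t+1}\|^2\le\|y_t\|^2-\frac{2(1-\gamma)\Lambda}{s}\|y_t\|+\frac{49d}{s^2}.$$

Let $\rho=49d/(2\gamma\Lambda s)$. If $\|y_t\|\ge\rho$, the last term is at most $2\gamma\Lambda\|y_t\|/s$, and so $\|y_{t+1}\|\le\|y_t\|-(1-2\gamma)\Lambda/s$. If $\|y_t\|<\rho$, then $\|y_{t+1}\|\le\rho+7\sqrt d/s$. By induction,

$$\|y_\tau\|\le\max\big\{\rho+7\sqrt d/s,\ \ \|y_0\|-\tau(1-2\gamma)\Lambda/s\big\}.$$

The second entry is at most zero, because $\tau(1-2\gamma)/s\ge\mu-\epsilon/4-1/s\ge\mu-3\epsilon/8$. The first is $O_\epsilon(1/\Lambda+1/\sqrt d)$, which is at most $c_\epsilon\epsilon/16$ for large $C$.

By (G4), $y_\tau=zV$ for a vector $z$ supported on $J$ with $z\mathbf 1=0$ and $\|z\|_\infty\le\epsilon/(16N)<\alpha/N$. If $R$ is the set of picked tokens, take

$$x=E+\tfrac1s\mathbf 1_R+\tfrac\alpha N\mathbf 1_J+z.$$

This vector has mass $1$ and output $h$, and it is positive on $J$. Also $0\le x-E\le1/s+2/N<2/s$. ∎

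*Proof of Theorem 3.7.* In both parts we find, for each row, a vector $E$ satisfying (5). Lemmas 3.9 and 3.8 then give an attention matrix with the exact output and key size at most

$$p+12s+3\le(\tfrac12+0.9\epsilon)d+4\le(\tfrac12+\epsilon)d.$$

Note also that $2/s\le64/(\epsilon d)$.

(a) Let $b$ be a row of $B$ and put $u_j=\min(b_j,1/n)$. Write $b=u+E+a$, where $E$ keeps the entries of $b-u$ that exceed $1/s$. There are fewer than $s$ of these. By (G1), $\|uV\|\le4$.

The vector $a$ lies in the polytope $\{0\le a\le1/s,\ |a|\le1\}$, whose vertices are $\mathbf 1_S/s$ with $|S|\le s$. By (G2), the convex function $\|aV\|-\Lambda|a|$ is at most $5\sqrt{d/s}$ at these vertices, and hence on the whole polytope. The overlap gives $|a|\le1-|E|-\epsilon$. Therefore

$$\|bV-EV\|\le(1-|E|-\epsilon)\Lambda+5\sqrt{d/s}+4,$$

which implies (5) for large $C$. Both $x-E$ and $b-E$ have entries in $[0,2/s)$, so $\|x-b\|_\infty<2/s$. This strict inequality survives the approximation in Lemma 3.8.

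(b) Take $E=\mathbf 1_{S_i}/\sqrt{rd}$. Then $|E|\le1/256$, and (G2) gives $\|h_i-EV\|\le\Lambda/2+\Lambda/256+5$. So (5) holds. The resulting row differs from $E$ by less than $64/(\epsilon d)$ in each entry, while the nonzero entries of $E$ are at least $128/(\epsilon d)$. ∎

## 4 Limits to Forgeability

**Key size.** The first bound is a parameter count.

**Proposition 4.1.** *Let $[V,\mathbf 1]$ have rank $d+1$ and let $k\le d/2$. Then $\{AV:A\in\mathcal A_k\}$ has measure zero in $\mathbb R^{n\times d}$. Moreover, for almost every $Q,K\in\mathbb R^{n\times d}$, the output of $\operatorname{softmax}(QK^T)$ lies outside this set.*

*Proof.* Translating all keys does not change the weights, so we may take $\kappa_n=0$. The outputs then form a smooth image of a space of dimension $k(2n-1)<nd$.

At key size $d$, the output is an analytic function of $(Q,K)$. At $Q=0$ and $K=V$, the derivative of $h_i$ in $q_i$ is the empirical covariance of the values, which is invertible. The derivative of the output is therefore surjective almost everywhere, so preimages of null sets are null. ∎

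Thus Theorem 3.1 fails at every smaller key size whenever $\Gamma$ has nonempty interior. Both parts of Theorem 3.7 fail for $k\le d/2$, since each covers an open set of outputs.

**Entrywise error.** The order $1/d$ in Theorem 3.7(a) is optimal, even if the output is allowed to change. We use the sign-pattern count of Alon, Frankl and Rödl (1985).

**Proposition 4.2.** *If $n\ge64(k+1)$, some stochastic $B$ with overlap $\frac12$ satisfies $\|A-B\|_\infty\ge1/(128(k+1))$ for all $A\in\mathcal A_k$.*

*Proof.* Put $r=k+1$ and $m=32r$. Warren (1968) showed that $a$ real polynomials of degree at most $2$ in $b\le a$ variables have at most $(8ea/b)^b$ strict sign patterns. Matrices of size $m\times m$ and rank at most $r$ therefore have at most $(4em/r)^{2mr}<2^{m^2}$ strict sign patterns. Let $\Sigma$ be a pattern that they miss.

In the first $m$ rows and columns, put $B_{ij}=1/(2m)$ where $\Sigma_{ij}=+1$, and $B_{ij}=0$ otherwise. Spread the rest of each such row evenly over the other $n-m$ columns, and make the remaining rows uniform. Then $B$ has overlap $\frac12$.

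If $\|A-B\|_\infty<1/(4m)$, the matrix $(\log(4mA_{ij}))_{i,j\le m}$ has sign pattern $\Sigma$. Its entries are $q_i\cdot\kappa_j$ plus a row constant, so its rank is at most $r$. This is a contradiction. ∎

**Margin.** Outputs near the boundary of the convex hull of the values need almost the full key size.

**Proposition 4.3.** *Let $n>d\ge2$ and let $V$ be in general position. If $\mathcal A_k$ reproduces the output of every positive stochastic matrix, then $k\ge d-1$.*

*Proof.* Number the tokens so that $v_1,\dots,v_d$ are the vertices of a facet of the convex hull. Let $B$ be a stochastic matrix whose first $d$ rows are supported on these tokens, with $B_{ij}$ proportional to $\exp(\mathbf 1[i=j])$. Take positive stochastic matrices $B^t\to B$, and $A^t\in\mathcal A_k$ with $A^tV=B^tV$.

A point of the facet has only one representation as a convex combination of the values. By compactness, the first $d$ rows of $A^t$ therefore converge to those of $B$. The matrices $(\log A^t_{ij}-\log A^t_{id})_{i,j<d}$ have rank at most $k$ and converge to the identity of order $d-1$. ∎

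## 5 Results and Discussion

**Sampled alternatives.** Suppose the true weights $A^0$ have overlap $\epsilon_0$, and $A^0+\tilde A$ satisfies P1–P3. For $0<t<1$, the alternative $A^0+t\tilde A$ has overlap $(1-t)\epsilon_0$. Its logits may well have full rank, as in the experiment of Bhardwaj et al. Under the hypotheses of Theorem 3.7, with $\epsilon=\min\{(1-t)\epsilon_0,\frac12\}$, it is nevertheless within $64/(\epsilon d_v)$ of an exact alternative that satisfies P4 in the regular setting $d_k=d_v$. So the rank of a sampled alternative does not tell us whether its explanation can be realized.

**Heads that are covered.** Suppose the true logits lie in $[-b,b]$, at any key size, and put $\delta=e^{-2b}$. The weights lie between $\delta/n$ and $1/(\delta n)$. They have overlap $\delta$, and by (G1) their outputs have norm at most $4/\sqrt\delta$. Theorem 3.7(b) therefore applies to their output once $n/d$ is large.

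Theorem 3.1 also applies if $\nu$ has a finite mean. Each output row is then bounded independently of $n$ and equals $\frac\delta2\bar v+(1-\frac\delta2)h'$ with $h'\in\overline\Omega$. The sample mean $\bar v$ converges to a point of $\Omega$, so the rows eventually lie in a fixed compact subset of $\Omega$.

**Decoupling $d_k$.** In the regimes we treat, lowering the key size from $d_v$ to just above $d_v/2$ loses none of these outputs, and it leaves their explanations open to forgery. Lowering it to $d_v/2$ loses the exact output of almost every regular head.

**Scope.** As in constraint P4, we choose queries and keys for one input and place no bound on their norms. Our constructions use large logits. When the token embeddings are linearly independent, any such queries and keys come from projection matrices, but we do not construct one set of projections that works for all inputs. Our constants are large, and the theorems do not certify particular sizes such as $d_v=64$ and $d_s=512$. We do not treat causal masks.

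## 6 Conclusion

We studied how much of an attention explanation the rank of the logits can protect. For $d_v\ge4$ and long sequences of independent values with no mass on hyperplanes, key size $\lfloor d_v/2\rfloor+1$ is necessary and sufficient to reproduce all outputs in a compact interior region. The same size suffices to forge a permutation pattern in most rows. For Gaussian values of large dimension, the factor one half already appears at linear length. Future work could ask how these thresholds change when the logits are bounded or the projections are shared across inputs.

## Appendix A: Background on Gaussian Matrices

We verify (G1)–(G4) by standard arguments. General position holds almost surely.

### A.1 Norms and Subset Sums

A standard Gaussian $a\times b$ matrix has norm greater than $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. A standard Gaussian vector in $\mathbb R^d$ has norm greater than $\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). The first bound shows that (G1) fails with probability at most $e^{-2n}+ne^{-2N}\le2e^{-d}$.

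For (G2), apply the second bound to $r^{-1/2}\sum_{j\in S}v_j$ with $t^2=2r\log(en/r)+4d$. There are at most $(en/r)^r$ sets of size $r$, so the total failure probability is at most $de^{-2d}$. Since $2\log(en/r)\le\Lambda^2+2d/r$,

$$\sqrt r\,(\sqrt d+t)\le r\Lambda+(3+\sqrt2)\sqrt{rd}.$$

The bound on $\|v_j\|$ follows from $\Lambda\le\sqrt{2d}$.

### A.2 Half-Spaces

We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). For a class of sets with growth function $\Pi$ and $n$ independent samples, the probability that some set has true and empirical measures satisfying $P-P_n>t\sqrt P$ is at most $4\Pi(2n)e^{-nt^2/4}$. For half-spaces in $\mathbb R^d$, $\Pi(2n)\le(2en/(d+1))^{d+1}$.

The half-spaces in (G3) all have the same Gaussian measure $\varphi$. The Gaussian tail asymptotic gives $\varphi\ge(d/n)^{1-\gamma}$ when $n/d$ is large. Take $t=\sqrt\varphi/2$. Each of these half-spaces then contains at least $\varphi n/2\ge d$ values, except with probability

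$$4\Big(\frac{2en}{d+1}\Big)^{d+1}\exp\Big(-\frac d{16}\Big(\frac nd\Big)^\gamma\Big)\le e^{-d}.$$

### A.3 Representations with Small Coefficients

Property (G4) is a version of Kashin's theorem (1977) with a zero-sum constraint. Fix $J$ and a small $c>0$. By linear programming duality, the convex set $\{zV_J:\|z\|_\infty\le1,\ z\mathbf 1=0\}$ has support function $u\mapsto\min_t\|V_Ju-t\mathbf 1\|_1$. It suffices to show that this is at least $cN$ for all unit $u$.

Assume (G1). Then $\|V_Ju\|_1\le4N$, so only $|t|\le5$ matters. Take $c$-nets of the unit sphere and of $[-5,5]$, with at most $(11/c)(3/c)^d$ pairs in all. A violation gives a net pair with $\|V_Ju-t\mathbf 1\|_1\le6cN$.

For a fixed pair, $V_Ju$ is standard Gaussian in $\mathbb R^N$. Bounding its density shows that this event has probability at most

$$(2\pi)^{-N/2}\,\frac{(12cN)^N}{N!}\le(14c)^N.$$

Since $N\ge(1+\epsilon/2)d$, the union over the net has probability at most $(11/c)\big(42(14c)^{\epsilon/2}\big)^d$. Choose $c=c_\epsilon$ so that $42(14c)^{\epsilon/2}\le e^{-3}$. For large $d$ the bound is at most $e^{-2d}$, and the union over at most $n\le e^d$ blocks has probability at most $e^{-d}$.

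For large $d$, the failure probabilities in A.1–A.3 sum to less than $e^{-d/2}$.
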